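# The Price of a Decision Function: Limits of Variance Driven Exploration for Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance Driven Exploration (VarDE) samples so as to minimize the variance of a smooth *decision function* of the empirical means, and it leaves the choice of that function open. We determine how efficiently the best possible choice identifies the best of $K$ Gaussian arms whose variances differ by a factor of at most $V$. The loss of a rule is its worst-case ratio to the optimal asymptotic sample complexity. Let $m=\min(K,V)$ and $M=\max(K,V)$.

When $M\ge m^3$, the least loss is $\Theta(m)$ over all decision functions and $\Theta(m\log M)$ over monotone ones, such as smoothed maxima. For all $K$ and $V$, both equal $m$ up to logarithmic factors. A rule that ignores the variances already achieves $\Theta(m)$, while influence weights that need not form a gradient achieve $\Theta(\sqrt m)$. With equal variances, the best monotone decision function loses $\Theta(\log K)$. The harmonic mean of the gaps then loses at most $2$, and this constant is optimal as $K\to\infty$.

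## 1 Introduction

A pure exploration algorithm is judged by its final recommendation, so it is natural to sample whatever makes that recommendation most uncertain. Luong et al. (2026) turn this idea into a method. They summarize the decision by a smooth function $f$ of the empirical means and greedily reduce the variance of $f(\hat\mu)$. In the limit, arm $i$ receives a share of the budget proportional to $|\partial_i f(\mu)|\,\sigma_i$, its *influence weight* times its standard deviation.

The method is aimed at heteroscedastic problems, and $f$ is a free design choice. Luong et al. analyze LogSumExp and test four other smoothed maxima. They show that the limiting allocation is first-order optimal for estimating $f(\mu)$. The task, however, is to find the best arm. We therefore ask: *is there a decision function whose efficient estimation is also efficient identification, and if not, how close can the best one come?*

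There are two obstacles. The first is that identification calls for shares proportional to variances, whereas VarDE uses standard deviations. Well-chosen weights limit this loss to order $\sqrt{\min(K,V)}$. The second is that the weights cannot be chosen separately at each $\mu$, because they are the partial derivatives of a single function. We show that this constraint squares the loss, up to a logarithmic factor.

Table 1 shows the mechanism. Take a best arm, a small group of $V$ arms and a large group of $V^2$ arms. An efficient rule must give little influence to arms that contribute little to the difficulty of the instance, since they would absorb the budget if they happened to be noisy. Imposing this at every point of a closed path forces the decision function to decrease around the path, which is impossible.

**Table 1.** A closed path in the space of means. The last column bounds the change in a normalized decision function with loss at most $V/64$ (Appendix A.4). The bounds sum to a negative number.

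| Means (best arm, small group, large group) | What efficiency forces | Change |
|---|---|---|
| $(0,0,0)\to(1,0,-1)$ | The large group has most of the influence | $\le 1/7-4/5$ |
| $(1,0,-1)\to(0,0,-1)$ | The best arm has little influence | $\le 1/7$ |
| $(0,0,-1)\to(0,0,0)$ | The large group has little influence | $\le 1/7$ |

**Contributions.** Write $m=\min(K,V)$ and $M=\max(K,V)$.

- **A limit for every decision function.** The least loss lies between $\Omega(m/\log 2m)$ and $2m$, and it is $\Theta(m)$ when $M\ge m^3$ (Theorem 3.4). In the worst case, VarDE therefore gains at most a logarithmic factor over ignoring the variances. That gain is attained at $V=K$ (Proposition 3.7).
- **A further price for smoothing the maximum.** For monotone decision functions the least loss is $\Theta(m\log M)$ when $M\ge m^3$ (Theorem 3.5). It is unbounded in $V$ already for three arms, where uniform sampling loses at most $3$.
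- **Explicit optimal decision functions.** The harmonic and geometric means of the gaps attain the bound $2m$. With equal variances, the harmonic mean has the best possible constant as $K\to\infty$ (Theorem 3.6).
- **Consequences for the sequential algorithm.** The lower bounds apply to the sample complexity of VarDE under any stopping rule, and to its fixed-budget error exponent (Section 4).

## 2 Related Work

**Variance-minimizing allocation.** Sampling in proportion to weight times standard deviation goes back to Neyman (1934). Carpentier and Munos (2011) study an adaptive version for a fixed linear functional. Luong et al. (2026) take the weights from a nonlinear decision function and prove exponential decay of the error probability for bounded rewards. These works analyze a given functional. We optimize over the functional and evaluate it on the identification task.

**Optimal allocation for identification.** Allocation under unequal variances is classical (Bechhofer et al., 1991; Chen et al., 2000). Glynn and Juneja (2004) find the best static error exponent. Garivier and Kaufmann (2016) characterize and attain the optimal fixed-confidence sample complexity, and Jourdan et al. (2023) treat unknown variances. Russo (2020) shows that giving half the budget to the best arm costs at most a factor of two, and our harmonic-mean rule uses this split. Our rank weights $1/k$ come from Audibert et al. (2010) and Abbasi-Yadkori et al. (2018). Ryzhov (2016) evaluates expected improvement through its limiting allocation. We do the same for an infinite-dimensional class of rules.

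**Impossibility results.** With a fixed budget, every algorithm loses a factor $\Omega(\log K)$ on some instance (Carpentier and Locatelli, 2016; Degenne, 2023). Goldberger (2026) obtains the factor $1+\frac18\log K$ against the static oracle. Li and Wan (2026) characterize when tracking a prescribed allocation forces a zero error exponent. These obstructions come from changes of measure, and they disappear at fixed confidence. Ours holds in both settings, and under unequal variances it is polynomial in $m$.

**Integrability.** Gradients of smoothed maxima also serve as sampling distributions in adversarial bandits (Abernethy et al., 2015). Ruling out a potential by a closed path along which it would be strictly monotone is an old idea in revealed preference theory (Ville, 1946; Hurwicz and Richter, 1979). We use it quantitatively, with paths that rule out every approximately optimal allocation.

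## 3 The Price of a Decision Function

### 3.1 Preliminaries and evaluation

There are $K\ge3$ arms, and arm $i$ yields independent $\mathcal N(\mu_i,\sigma_i^2)$ rewards. Let $\Theta$ be the set of mean vectors with a unique best arm, denoted $*$. The other arms are *challengers*. Put $\Delta_j=\mu_*-\mu_j$ for a challenger $j$, and
$$\Delta_*=\min_{j\ne *}\Delta_j,\qquad H=\sum_{i=1}^K\frac{\sigma_i^2}{\Delta_i^2}.$$
Logarithms are natural unless a base is shown. The letters $c,C$ and all implied constants are positive and absolute.

For a positive probability vector $p$, define
$$T(p)=\max_{j\ne *}\frac{2}{\Delta_j^2}\Big(\frac{\sigma_*^2}{p_*}+\frac{\sigma_j^2}{p_j}\Big),\qquad T^\star=\min_p T(p).$$
Sampling with proportions $p$ needs about $T(p)\log(1/\delta)$ samples to reach confidence $1-\delta$ (see Corollary 4.2). Also, $1/T(p)$ is the error exponent of the static allocation $p$ (Glynn and Juneja, 2004).

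The ratio $T(p)/T^\star$ is unchanged when $\sigma$ is rescaled. We thus model a variance ratio of at most $V$ by $\sigma\in[1,\sqrt V]^K$. The *loss* of an allocation rule $p=p(\mu,\sigma)$ is
$$\mathcal L_V(p)=\sup_{\mu\in\Theta,\ \sigma\in[1,\sqrt V]^K}\frac{T(p)}{T^\star}.$$

**Roadmap.** We first turn a bound on the loss into linear inequalities on the influence weights. We solve these inequalities when the weights are unconstrained, and then when they must form a gradient. Appendix A contains the proofs.

**Assumption 3.1 (Decision functions).** A decision function is a $C^1$ map $f:\Theta\to\mathbb R$ whose partial derivatives never vanish. It is *monotone* if they are all positive.

We require no symmetry, convexity, or smoothness at ties for the best arm. A vanishing derivative would give some arm a zero share, and hence an infinite loss.

### 3.2 Influence Weights

The influence weights of $f$ are $w_i=|\partial_if(\mu)|$, and VarDE targets the allocation
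$$p^f_i=\frac{w_i\sigma_i}{\langle w,\sigma\rangle}.$$
Let $\mathcal P(K,V)$ be the infimum of $\mathcal L_V(p^f)$ over all decision functions. Let $\mathcal P^\uparrow(K,V)$ be the infimum over monotone ones.

**Lemma 3.2 (Linear form of the loss).** We have $2H\le T^\star\le4H$. Let $w(\mu)$ be any positive weights, and let $p_i\propto w_i\sigma_i$. If
$$\sigma_i\langle w,\sigma\rangle\le R\,w_i\Delta_i^2H \tag{3.1}$$
for all arms and instances, then $\mathcal L_V(p)\le2R$. Conversely, (3.1) holds with $R=2\mathcal L_V(p)$.

The bounds on $T^\star$ are standard (Garivier and Kaufmann, 2016). Define the *shortfall* $S_V(f)$ as the least $R$ for which the influence weights of $f$ satisfy (3.1) for all *challengers* and all instances. Then $\mathcal L_V(p^f)\ge S_V(f)/2$.

**Proposition 3.3 (Two benchmarks).**

1. Among rules $p=p(\mu)$ that ignore the variances, the least loss lies in $[m/4,\,2m]$.
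2. Among rules $p_i\propto w_i(\mu)\sigma_i$ with arbitrary positive weights, it lies in $[\sqrt m/4,\,2\sqrt m]$.

### 3.3 Optimal Decision Functions

Once the weights must form a gradient, almost all of the gain in part 2 is lost.

**Theorem 3.4 (General decision functions).** For all $K\ge3$ and $V\ge1$,
$$\frac{c\,m}{\log 2m}\le\mathcal P(K,V)\le2m.$$
If $M\ge m^3$, then $\mathcal P(K,V)\ge cm$. Both lower bounds also hold for $S_V(f)$, for every decision function $f$.

The upper bound is attained by one of the functions
$$f_{\rm har}(\mu)=\frac{K-1}{\sum_{j\ne*}\Delta_j^{-1}},\qquad f_{\rm geo}(\mu)=\prod_{j\ne*}\Delta_j^{1/(K-1)},$$
whose losses are at most $2V$ and $2K$. Both measure the margin of the best arm, so they decrease when a challenger improves. A function that increases in every mean, as LogSumExp does, pays more.

**Theorem 3.5 (Monotone decision functions).** For all $K\ge3$ and $V\ge1$,
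$$\mathcal P^\uparrow(K,V)\le C\,m\log M.$$
If $M\ge m^3$, then $S_V(f)\ge c\,m\log M$ for every monotone $f$. In that range, $\mathcal P^\uparrow(K,V)=\Theta(m\log M)$.

For equal variances we also obtain the limiting constant.

**Theorem 3.6 (Equal variances).** We have $\mathcal P^\uparrow(K,1)=\Theta(\log K)$ and
$$2-\frac{C}{\log K}\le\mathcal P(K,1)\le2.$$

Some separation between $K$ and $V$ is necessary in the first two theorems, because the general lower bound is attained when they are equal.

**Proposition 3.7 (The case $V=K$).** Both $\mathcal P(K,K)$ and $\mathcal P^\uparrow(K,K)$ are $\Theta(K/\log K)$.

**Remark 3.8 (Bounded means and strong noise).** The lower bounds in Theorems 3.4 and 3.5 use only means in a bounded set determined by $K$ and $V$. After an affine change of variables, they apply to functions defined only on $[0,1]^K$. Since $\sigma$ can be rescaled, the hard instances can be arbitrarily noisy, with all variances above any fixed floor.

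## 4 Applications

We now transfer these bounds to the sequential algorithm. The arguments are standard changes of measure (Kaufmann et al., 2016) and appear in Appendix B.

### 4.1 The VarDE Algorithm

After pulling each arm twice, VarDE pulls an arm maximizing
$$\frac{w_i(\hat\mu)^2\,\tilde\sigma_i^2}{N_i(N_i+1)},\qquad \tilde\sigma_i^2=\max(\hat\sigma_i^2,\bar\sigma^2).$$
Here $N_i$, $\hat\mu_i$ and $\hat\sigma_i^2$ are the count, empirical mean and empirical variance of arm $i$, and $\bar\sigma\in(0,1]$ sets the variance floor. Because $f$ may be singular at ties, we pull a least-sampled arm whenever the round number is a perfect square.

**Lemma 4.1 (Limiting allocation).** Almost surely, $N_i(t)/t\to p_i^f$ for every $i$. If $f$ is $C^1$ on all of $\mathbb R^K$ with nonvanishing partial derivatives, this also holds without the forced rounds.

The second statement covers the LogSumExp rule of Luong et al. at every temperature.

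### 4.2 Fixed Confidence

A stopping and recommendation rule is *$\delta$-correct* if, for each $\mu\in\Theta$, it stops with a wrong answer with probability at most $\delta$. We allow it to use the true variances.

**Corollary 4.2 (Sample complexity).** Under VarDE sampling, every family of $\delta$-correct rules with stopping times $\tau_\delta$ satisfies
$$\liminf_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\ge T(p^f).$$
Some such family satisfies $\tau_\delta/\log(1/\delta)\to T(p^f)$ almost surely.

The loss is therefore the worst-case factor by which VarDE exceeds the optimal asymptotic sample size $T^\star\log(1/\delta)$.

### 4.3 Fixed Budget

Let $\hat i_t$ be the empirically best arm after $t$ pulls.

**Corollary 4.3 (Error exponent).** For every $0<R<S_V(f)$, there is an instance with $\sigma\in[1,\sqrt V]^K$ on which VarDE satisfies
$$\limsup_{t\to\infty}-\frac1t\log\Pr\{\hat i_t\ne *\}\le\frac{8}{R\,T^\star}.$$

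For example, when $V\ge K^3$, every decision function falls short of the static oracle by a factor $\Omega(K)$ on some instance. Every monotone one falls short by $\Omega(K\log V)$.

## 5 Discussion and Future Work

The choice of decision function matters. When the variances are comparable, the harmonic mean of the gaps gives a constant-factor optimal allocation, and no smoothed maximum does. When the variances differ widely, no decision function improves the worst case by more than a logarithm over ignoring them.

**Limitations.** The results are asymptotic, worst-case and Gaussian, so they do not contradict the finite-budget gains reported by Luong et al. The constants in the lower bounds are small and have not been optimized. For $m<M<m^3$, our bounds leave a gap of $O(\log m)$ for $\mathcal P$ and $O(\log^2m)$ for $\mathcal P^\uparrow$. The decision function may depend on $K$ and $V$, but not on time or on the estimated variances.

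**Future work.** Natural next questions are the leading constant of $\mathcal P^\uparrow(K,1)$, the exact order in the remaining range, and the loss of decision functions that also depend on the estimated variances.

# Appendix

## A Proofs for Section 3

### A.1 Proofs of Lemma 3.2 and Proposition 3.3

*Proof of Lemma 3.2.* The definitions of $T$ and $\Delta_*$ give
$$2\max_i\frac{\sigma_i^2}{p_i\Delta_i^2}\le T(p)\le4\max_i\frac{\sigma_i^2}{p_i\Delta_i^2}. \tag{A.1}$$
The minimum over $p$ of the displayed maximum is $H$, so $2H\le T^\star\le4H$. Substituting $p_i=w_i\sigma_i/\langle w,\sigma\rangle$ gives the other two claims. ∎

*Proof of Proposition 3.3.* The maximum in (A.1) is at most $VH$ for $p_i\propto\Delta_i^{-2}$, and at most $KH$ for uniform $p$. The weights $w_i=\Delta_i^{-2}$ satisfy (3.1) with $R=\sqrt V$. By Cauchy–Schwarz, the weights $w_i=\Delta_i^{-1}$ satisfy it with $R=\sqrt K$. This proves the upper bounds.

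For the lower bounds, let all gaps equal $1$. Give variance $m$ to an arm with the smallest $p_i$ in part 1, or the smallest $w_i$ in part 2. Give variance $1$ to the others. Then $T^\star\le4H\le8K$, while $T(p)$ is at least $2mK$ or $2\sqrt mK$ respectively. ∎

### A.2 Upper bounds

We repeatedly use $\sigma_i\le\Delta_i\sqrt H$. We also use the fact that multiplying all weights by a common factor leaves the allocation unchanged.

**Harmonic mean.** Up to a common factor, $w_j=\Delta_j^{-2}$ for challengers and $w_*=\sum_{j\ne*}w_j$. Hence $\langle w,\sigma\rangle\le2\sqrt Vw_*$, and
$$T(p)=2\langle w,\sigma\rangle\max_{j\ne*}\Big(\frac{\sigma_*}{w_*\Delta_j^2}+\sigma_j\Big)\le4V(\Delta_*^{-2}+w_*)\le4VH\le2VT^\star.$$

**Geometric mean.** Now $w_j=\Delta_j^{-1}$ and $w_*=\sum_{j\ne*}w_j\in[\Delta_*^{-1},(K-1)\Delta_*^{-1}]$. Cauchy–Schwarz gives $\langle w,\sigma\rangle\le K\sqrt H$. Also $\sigma_i/(w_i\Delta_i^2)\le\sqrt H$. Thus (3.1) holds with $R=K$, which completes the upper bound in Theorem 3.4.

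The monotone constructions are only piecewise smooth, so we need the following lemma.

**Lemma A.1 (Smoothing).** Let $f(\mu)=\Lambda\mu_*-g((\Delta_j)_{j\ne*})$, where $\Lambda$ is a constant and $g$ is symmetric and Lipschitz. Suppose that, almost everywhere, the partial derivatives $w_i$ of $f$ are at least some fixed $\epsilon>0$ and satisfy (3.1) for all $i$ and $\sigma$. Then $\mathcal P^\uparrow(K,V)\le2R$.

*Proof.* Let the $U_j$ be i.i.d. with a smooth density supported in $[1,1+\eta]$. Replace $g(\Delta)$ by $\mathbb E\,g(U\Delta)$, where the product is coordinatewise. This is a convolution in logarithmic coordinates, so the new $f$ is smooth on $\Theta$. Its partial derivatives are
$$\mathbb E[U_jw_j(U\Delta)]\quad(j\ne*),\qquad \mathbb E\Big[w_*(U\Delta)-\sum_{j\ne*}(U_j-1)w_j(U\Delta)\Big].$$
Since $\sum_iw_i=\Lambda$, each integrand is within a factor $1+O(\eta\Lambda/\epsilon)$ of $w_i(U\Delta)$. The gaps change by a factor of at most $1+\eta$. As (3.1) is linear in $w$, it survives taking expectations, with $R$ replaced by $(1+o(1))R$ as $\eta\to0$. Now apply Lemma 3.2. ∎

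For the next two constructions, label the arms in decreasing order of their means. Then
$$j\le\sum_{i\le j}\sigma_i^2\le\Delta_j^2H.$$
Any rank-weighted sum $\sum_kc_k\mu_k$ with positive coefficients has the form required by Lemma A.1.

**Rank weights $c_k=1/k$.** Here $w_j\Delta_j^2H\ge1$ and $\sigma_j\langle w,\sigma\rangle\le V(1+\log K)$. Hence $\mathcal P^\uparrow(K,V)\le2V(1+\log K)$.

**Rank weights for $V=K$.** Take $c_k=k^{-1/2}e^{-\lambda\sqrt{k/K}}$ with $\lambda=\frac14\log K$. Cauchy–Schwarz and comparison with an integral give
$$\sum_{i\le j}c_i\sigma_i\le\|c\|_2\Delta_j\sqrt H,\qquad
\sum_{i>j}c_i\sigma_i\le\sqrt K\cdot\frac{2\sqrt K}{\lambda}\sqrt j\,c_j\le\frac{2K}{\lambda}c_j\Delta_j\sqrt H.$$
So (3.1) holds with
$$R=\frac{\|c\|_2}{c_K}+\frac{2K}\lambda\le K^{3/4}\sqrt{1+\log K}+\frac{8K}{\log K}.$$
Together with the lower bound of Theorem 3.4, this proves Proposition 3.7.

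**A truncated logarithm.** Put $\kappa=\sqrt V$, $a=\Delta_*$ and $B=K(3+\log\kappa)$. Take $\Lambda=2B$ and
$$g=\sum_{j\ne*}\Big(a+a\log\min\{\Delta_j/a,\kappa\}+\Delta_j/\kappa\Big).$$
Almost everywhere, a challenger has weight between $\max(a/\Delta_j,1/\kappa)$ and $a/\Delta_j+1/\kappa$. The closest challenger receives an additional amount in $[0,K(1+\log\kappa)]$ from the dependence of the other terms on $a$. The challengers' weights therefore sum to at most $B$, and $w_*\in[B,2B]$.

Since $a\sqrt H\ge1$,
$$\langle w,\sigma\rangle\le2Ba\sqrt H+Ka\sqrt H+K+K(1+\log\kappa)a\sqrt H\le3Ba\sqrt H.$$
Also $\sigma_i/(w_i\Delta_i^2)\le\sqrt H/a$ for every arm. Thus (3.1) holds with $R=3B$. Combined with the bound for $c_k=1/k$, this gives $\mathcal P^\uparrow(K,V)\le Cm\log M$.

### A.3 Auxiliary lemmas for the lower bounds

The shortfall $S_V(f)$ is nondecreasing in $V$. Taking equal gaps and equal variances shows that $S_V(f)\ge(K-1)/K$. We may therefore assume that each lower bound on $S_V(f)$ exceeds a large absolute constant before its factor $c$ is applied.

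**Grouped instances.** Work on the convex set where arm $1$ is best. Each partial derivative of $f$ has constant sign there. Replacing $f$ by $-f$ if necessary, at least $(K-1)/2$ challengers have positive derivative. If $f$ is monotone, all of them do.

Choose disjoint groups $G_1,\dots,G_L$ of these challengers, with sizes $n_1,\dots,n_L$. Let $G_0$ consist of arm $1$ and the unused challengers. Fix $D>0$. For $z\in\mathbb R$ and $x\in(0,D)^L$, define a mean vector $\mu(z,x)$ as follows:

- Arm $1$ has mean $z$.
- The arms of $G_j$ have mean $z-x_j$, for $j\ge1$.
- The unused challengers have mean $z-D\sqrt K$.

Write $a=\min_jx_j$, $W_j=\sum_{i\in G_j}w_i$ and $W=\sum_{j=0}^LW_j$. The unused challengers satisfy $\sum\Delta_i^{-2}\le a^{-2}$. In each application, $D$ is taken large enough for the paths used.

**Lemma A.2 (Group inequality).** Suppose $S_V(f)\le R$. Let $j\ge1$ and $s,s_0,\dots,s_L\in[1,\sqrt V]$, with $s\ge s_j$. Then
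$$W_j\ge\frac{n_jx_j^{-2}\;s\sum_{l=0}^Ls_lW_l}{R\big(2s_0^2a^{-2}+s^2x_j^{-2}+\sum_{l=1}^Ln_ls_l^2x_l^{-2}\big)}. \tag{A.2}$$

*Proof.* Fix $i\in G_j$. Set $\sigma_i=s$, and give every other arm of $G_l$ standard deviation $s_l$. The bracket in the denominator is at least $H$, and $\langle w,\sigma\rangle\ge\sum_ls_lW_l$. Apply (3.1) and sum over $i\in G_j$. ∎

When we apply (A.2), any of $s,s_0,\dots,s_L$ that is not specified equals $1$.

**Lemma A.3 (Normalization).** Let $\theta\in(0,1]$. Suppose that $W_0\le\frac{1-\theta}2W$ for all $(z,x)$, or that $f$ is monotone and $\theta=1$. Then there is $g\in C^1((0,D)^L)$ with the following property. Put $g_j=\partial_jg$ for $j\ge1$, and $g_0=1-\sum_{j\ge1}g_j$. For each $x$ there is $\rho>0$ such that, at $\mu(g(x),x)$,
$$g_j=\rho W_j\quad(j\ge1),\qquad|g_0|\le\rho W_0,\qquad1\le\rho W\le1/\theta.$$
If $f$ is monotone, then $g_0>0$.

*Proof.* Let $\Phi(z,x)=f(\mu(z,x))$. Then $\partial_{x_j}\Phi=-W_j$ and $\theta W\le\partial_z\Phi\le W$. Fix $x^0$. The function $\Phi$ is nondecreasing along the segment from $(0,x^0)$ to $(D/\theta,x)$. It is nonincreasing along the segment from $(0,x^0)$ to $(-D/\theta,x)$.

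Hence a unique $g(x)\in[-D/\theta,D/\theta]$ solves $\Phi(g(x),x)=\Phi(0,x^0)$. By the implicit function theorem, $g$ is $C^1$. With $\rho=1/\partial_z\Phi$, we get $g_j=\rho W_j$ and $g_0=\rho\sum_{i\in G_0}\partial_if$. ∎

Consequently, (A.2) holds with $g_j$ in place of $W_j$ and $|g_0|$ in place of $W_0$.

It is sometimes easier to work with the group means $y=z\mathbf1-x$ and the *normalized decision function*
$$F(z,y)=z-g(z\mathbf1-y),\qquad\partial_zF=g_0,\quad\partial_{y_j}F=g_j.$$
Both $g$ and $F$ are $(1/\theta)$-Lipschitz in $\ell^\infty$. They extend continuously to points where some gaps vanish. Bounds along boundary segments follow by taking limits of parallel interior segments.

**Lemma A.4 (A multiscale loop).** For every $L\ge1$ there is a closed polygonal path $\Gamma\subset(0,2)^L$ with the following properties, where lengths are measured in $\ell^\infty$.

1. Each edge has direction $-\mathbf1$ or $e_j$ for some $j$. The edges of direction $-\mathbf1$ have total length $1$.
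2. Certain edges, called *jumps*, have total length $J\ge L/4$. Each jump has some direction $e_k$ and doubles $x_k$. At each of its points,
$$\sum_{l=1}^L18^lx_l^{-2}\le9\cdot18^kx_k^{-2}. \tag{A.3}$$

*Proof.* Let $Q=6^L$ and start at $x_j=6^j$. For $t=0,6,12,\dots,Q-6$, let $k\le L$ be the largest integer with $6^k\mid t$, and perform three steps:

- (a) For each $j<k$, add $6^k3^{j-k}=6^j2^{k-j}$ to $x_j$.
- (b) If $x_k=6^k$, add $6^k$ to $x_k$. This edge is a jump.
- (c) Subtract $6$ from every coordinate.

The coordinate $x_j$ increases only in rounds with $6^j\mid t$, and only by multiples of $6^j$. Between the starts of two such rounds, step (c) subtracts $6^j$ in total. By induction, $x_j$ is a positive multiple of $6^j$ at the start of each such round, and is at least $2\cdot6^j$ after step (b). Thus $x_j\ge6^j$ throughout.

Over all rounds, step (a) adds at most $\sum_{k>j}(Q/6^k)\,6^k3^{j-k}\le Q/2$ to $x_j$, and step (c) subtracts $Q$. So the jumps in direction $e_j$ have total length at least $Q/2$. Their total length is also at most $Q$, so the final value of $x_j$ is at most $6^j+Q/2$. Close the path by raising each $x_j$ to $6^j+Q$ and then subtracting $Q\mathbf1$.

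During a jump in direction $e_k$, we have $x_l\ge6^l$ for $l>k$ and $x_l\ge6^k3^{l-k}$ for $l<k$. In both cases $18^lx_l^{-2}\le2^{-k}2^{-|l-k|}$. These terms sum to at most $2\cdot2^{-k}$, while $18^kx_k^{-2}\ge2^{-k}/4$. This gives (A.3).

No coordinate ever exceeds $5Q/2$. Rescaling by $1/(2Q)$ completes the proof. ∎

### A.4 Proof of Theorem 3.4 (General decision functions)

**Part 1: all $K$ and $V$.** Reducing $V$ if necessary, assume $V=m\le K$, with $V$ large. Let $L=\lceil\log_2V\rceil+1$, and suppose $S_V(f)\le R:=V/(320L)$. Take $L$ groups of size $\lfloor(K-1)/(2L)\rfloor\ge K/(4L)$.

Call group $l$ *far* if $x_l\ge a\sqrt K$. Let $j$ satisfy $x_j\le2a$. Apply (A.2) with $s=s_0=\sqrt V$, and with $s_l=\sqrt V$ on the far groups. The denominator is at most $5RKa^{-2}$, and $n_jx_j^{-2}\ge K/(16La^2)$. Therefore
$$W_j\ge4\Big(W_0+\sum_{l\text{ far}}W_l\Big). \tag{A.4}$$
Applying (A.2) with all parameters equal to $1$ gives $W_j\ge W/(32RL)=10W/V$.

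By (A.4), Lemma A.3 applies with $\theta=1/2$. In particular, $F$ is $2$-Lipschitz, and $g_j\ge10/V$ whenever $x_j\le2a$.

Write $0^j$ for a block of $j$ zeros. We claim that for $0\le j\le L-1$, $z\in[0,1]$ and $y,y'\in[-1,0]^{L-j}$,
$$F(z,0^j,y')\ge F(0,0^j,y)-2^{1-j}\big(z+\|y-y'\|_\infty\big). \tag{A.5}$$
For $j=0$ this is the Lipschitz bound. Assume it for $j-1$.

*Lowering the best arm.* Consider the segment from $(z,0^j,y')$ to $(z/4,0^{j-1},-z/4,y')$. Along it $x_j\le2a$. By (A.4), the derivative $-\frac{3z}4g_0-\frac z4g_j$ of $F$ is nonpositive. Applying the induction hypothesis at the endpoint gives
$$F(z,0^j,y')\ge F(0,0^j,y')-2^{1-j}z.$$

*Moving the last $L-j$ groups.* Let $h=\|y-y'\|_\infty$, and suppose first that all coordinates of $y$ and $y'$ are at most $-h\sqrt K$. Consider the segment from $(0,0^j,y')$ to $(h/4,0^{j-1},-h/4,y)$. Along it $x_j\le2a$ and $a\le h/2$, so all groups $l>j$ are far. By (A.4), the derivative of $F$ is at most
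$$\frac h4|g_0|+h\sum_{l>j}g_l-\frac h4g_j\le0.$$
Applying the induction hypothesis at the endpoint gives
$$F(0,0^j,y')\ge F(0,0^j,y)-2^{1-j}h.$$
Subdividing the segment $[y,y']$ extends this to all $y,y'$ with negative coordinates, and continuity covers the rest. The two inequalities together prove (A.5).

Finally, consider the segment from $(0,0^L)$ to $(1,0^{L-1},-1)$. Along it $x_L=2a$, so the derivative of $F$ is $g_0-g_L\le-\frac34g_L\le-7.5/V$. By (A.5), however, the total change is at least $-2^{3-L}\ge-4/V$. This contradiction shows that $S_V(f)>V/(320L)$.

**Part 2: $K\ge V^3$.** Assume $V$ is large and suppose $S_V(f)\le R:=V/32$. Put $N=\lceil V\rceil$ and take two groups, of sizes $N$ and $N^2$. We use (A.2) three times.

- Take $s=s_0=\sqrt V$. With $h=Nx_1^{-2}+N^2x_2^{-2}\ge Va^{-2}$, the denominator is at most $4Rh$. Summing over $j=1,2$ gives $W_1+W_2\ge8W_0$. So Lemma A.3 applies, and it yields $g_1+g_2\le8/7$ and $|g_0|\le1/7$.
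- If $x_2=2x_1$, take $j=2$ and $s=s_0=s_1=\sqrt V$. The denominator is at most $2RN^2x_1^{-2}$. Hence $g_2\ge4(|g_0|+g_1)\ge4(1-g_2)$, so $g_2\ge4/5$.
- If $x_1\le x_2/N$, take $j=1$ and $s=s_2=\sqrt V$. The denominator is at most $4RNx_1^{-2}$. Hence $g_1\ge8g_2$, so $g_2\le1/7$.

Around the closed path of Table 1, $F$ changes by at most $(\frac17-\frac45)+\frac17+\frac17<0$. This is a contradiction.

**Part 3: $V\ge K^3$.** Assume $K\ge729$. Take two groups of size $n=\lfloor(K-1)/4\rfloor$, and suppose $S_V(f)\le R:=n/32$.

If $x_j\le Ka$, use $s_0=\sqrt K$ and $s=\sqrt K\,x_j/a$ in (A.2). The denominator is at most $4RKa^{-2}$, so
$$W_j\ge\frac{8a}{x_j}\Big(W_0+\frac{W_1+W_2}{\sqrt K}\Big). \tag{A.6}$$
Choosing $j$ with $x_j=a$ shows that Lemma A.3 applies with $\theta=1/2$.

If $x_1\le x_2/K^2$, use $j=1$, $s=\sqrt K$ and $s_2=K^{3/2}$. The denominator is at most $2RKx_1^{-2}$. Hence $g_1\ge16Kg_2$, and so $g_2\le1/K$ in this region.

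Now follow a closed path with four legs.

1. Go straight from $(0,0,0)$ to $(1,0,-1)$. By (A.6), $g_2-|g_0|\ge(|g_0|+g_1+g_2)/\sqrt K\ge K^{-1/2}$. So $F$ falls by at least $K^{-1/2}$.
2. Follow $(z,0,-z^{-1/4})$ as $z$ decreases from $1$ to $K^{-2/3}$. Here $x_2/a\le2z^{-5/4}\le K$, so (A.6) gives $\frac14z^{-5/4}g_2\ge|g_0|$. Thus $F$ does not increase.
3. Lower $z$ to $0$, keeping the group means fixed. Then $F$ rises by at most $2K^{-2/3}$.
4. Raise $y_2$ from $-K^{1/6}$ to $0$. Then $F$ rises by at most $K^{-5/6}$.

The total change is negative for $K\ge729$, a contradiction. ∎

### A.5 Proof of Theorem 3.5 (Monotone decision functions)

Lemma A.3 applies with $\theta=1$. Thus $g$ is increasing, and its partial derivatives sum to at most $1$.

**Part 1: $V\ge K^3$.** Assume $V\ge e^{40}$. Take groups of sizes $1$ and $K-2$, put $b=V^{1/8}$, and suppose $S_V(f)\le R:=(K-2)(\log V)/200$.

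For $x_1\le x_2\le bx_1$, use (A.2) with $j=2$, $s_0=s_1=\sqrt K$ and $s=\sqrt K\,x_2/x_1\le\sqrt V$. The denominator is at most $5RKx_1^{-2}$. Hence
$$g_2\ge\frac{40}{\log V}\,\frac{x_1}{x_2}\,(1-g_2),\qquad\text{and so}\qquad g_2\ge\frac{20}{\log V}\,\frac{x_1}{x_2}.$$
Integrating gives $g(1,b)-g(1,1)\ge5/2$.

For $x_1\le x_2/\sqrt{KV}$, use $j=1$ and $s_2=\sqrt V$. This gives $1\ge g_1\ge\sqrt Vg_2/(5R)$. Therefore
$$g(0,b)-g(0,0)\le\frac{5Rb}{\sqrt V}\le\frac{V^{-1/24}\log V}{40}\le1.$$
It follows that $g(1,b)\le g(0,b)+1\le g(0,0)+2\le g(1,1)+2$, a contradiction.

**Part 2: $K\ge V^3$.** Assume $K$ is large, and set
$$L=\Big\lfloor\tfrac1{10}\log_{18}K\Big\rfloor\ge16,\qquad\alpha=\frac{16}L,\qquad N=\lceil V\rceil,\qquad N'=N^2L^218^L.$$
Use two blocks of $L$ groups. The first block has sizes $N18^l$ and gaps $x_l$. The second has sizes $N'18^l$ and gaps $x'_l$. Together they contain $O(K^{13/15}L^2)$ arms, which is at most $K-1$ for large $K$.

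Suppose $S_V(f)\le R:=V/(108\alpha)$, and put $\psi(x')=g(0,x')$. We run the loop $\Gamma$ in each block in turn.

*Step 1: $\psi$ varies slowly in the direction $\mathbf1$.* We show that, for $u\ge0$,
$$\psi(x'+u\mathbf1)\le\psi(x')+u/4. \tag{A.7}$$
Keep the second block on the compact segment $[x',x'+u\mathbf1]\subset(0,D)^L$. Let $x$ lie on a jump of $\epsilon\Gamma$ in direction $e_k$, and put $h=N18^kx_k^{-2}$. By (A.3), every $x_l^{-2}$ is at most $h/(2N)$.

Apply (A.2) to group $k$ of the first block, with $s=s_0=\sqrt V$ and with $s_l=\sqrt V$ on the second block. For small $\epsilon$, the smallest gap lies in the first block, so $Va^{-2}\le h/2$. The second block then contributes at most $h$ to the bracket, and the first contributes at most $9h$. The denominator is thus at most $12Rh$, and
$$\partial_{x_k}g\ge\frac{V}{12R}\sum_l\partial_{x'_l}g\ge\alpha\sum_l\partial_{x'_l}g.$$

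Run $x$ once around $\epsilon\Gamma$. During the jumps, lower all gaps of the second block by $\alpha$ per unit of jump length. Then $g$ decreases only on the edges of direction $-\mathbf1$, by at most $\epsilon$ in total. Meanwhile the gaps of the second block fall by $\epsilon\alpha J\ge4\epsilon$.

Start the second block at $x'+u\mathbf1$ and repeat this $\lfloor u/(\epsilon\alpha J)\rfloor$ times. Letting $\epsilon\to0$ proves (A.7).

*Step 2: $\psi$ increases along every jump.* Consider a jump of $\Gamma$ from $x'$ to $x'+ue_k$, where $u=x'_k$. Put $h=N'18^ku^{-2}$. Fix the first block at $x=(\alpha u/4)\mathbf1$, and move the second along $x'+v(e_k+\alpha\mathbf1)$ for $0\le v\le u$.

Apply (A.2) to group $k$ of the second block, with $s=s_0=\sqrt V$ and with $s_l=\sqrt V$ on the first block. The gaps of the second block only increase, so by (A.3) it contributes at most $9h$ to the bracket. The first block contributes at most
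$$V\cdot2N18^L\cdot\frac{L^2}{16u^2}\le\frac h2.$$
These two bounds also give $Va^{-2}\le h/2$, so the denominator is at most $12Rh$. The $k$-th gap of the second block stays at most $3u$, so the factor $n_jx_j^{-2}$ in (A.2) is at least $h/9$. Hence
$$\partial_{x'_k}g\ge\frac{V}{108R}\Big(g_0+\sum_l\partial_{x_l}g\Big)=\alpha\Big(1-\sum_l\partial_{x'_l}g\Big).$$

The derivative of $g$ in the direction $e_k+\alpha\mathbf1$ of the second block is therefore at least $\alpha$. Since $\psi\le g(x,\cdot)\le\psi+\alpha u/4$, we obtain
$$\psi(x'+ue_k+\alpha u\mathbf1)\ge\psi(x')+\tfrac34\alpha u.$$
By (A.7), $\psi(x'+ue_k)\ge\psi(x')+\alpha u/2$.

*Step 3: closing the loop.* Around $\Gamma$, the function $\psi$ gains at least $\alpha J/2\ge2$ on the jumps. By (A.7), it loses at most $1/4$ on the edges of direction $-\mathbf1$. It does not decrease on the other edges. This contradiction shows that $S_V(f)>VL/1728$. ∎

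### A.6 Proof of Theorem 3.6 (Equal variances)

Only the lower bound on $\mathcal P(K,1)$ remains. Assume $K$ is large, put $L=\lfloor\frac12\log_{18}K\rfloor\ge3$, and take groups of sizes $n_j=L^218^j$. They contain at most $2L^2\sqrt K\le(K-1)/2$ arms. Let $h=\sum_jn_jx_j^{-2}\ge L^2a^{-2}$.

Give mass $q_*=2L/a^2$ to the best arm and mass $q_i=2/((1-1/L)\Delta_i^2)$ to each challenger. Then $2(1/q_*+1/q_i)/\Delta_i^2\le1$ for every challenger. Normalizing $q$ to a probability vector shows that
$$T^\star\le\sum_iq_i\le\frac{2L}{a^2}+\frac{2(h+a^{-2})}{1-1/L}\le2h\Big(1+\frac3L\Big).$$

Let $R=(1+3/L)\,\mathcal L_1(p^f)$. By (A.1), $p_i^f\ge\Delta_i^{-2}/(Rh)$ for every arm, so
$$\frac{W_j}W\ge\frac{n_jx_j^{-2}}{Rh}\qquad(j\ge1).$$
If $R\ge2$, we are done. Otherwise, summing over $j$ gives $W_0\le(1-1/R)W$, and Lemma A.3 applies with $\theta=2/R-1$.

On a jump of $\Gamma$ in direction $e_k$, (A.3) gives $g_k\ge1/(9R)\ge1/18$. Around $\Gamma$, the function $g$ therefore gains at least $L/72$ and loses at most $1/\theta$. Hence $\theta\le72/L$, and
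$$\mathcal L_1(p^f)\ge\frac{2}{(1+3/L)(1+72/L)}\ge2-\frac{C}{\log K}.\qquad∎$$

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1 (Limiting allocation)

Almost surely, the empirical means never tie. Let $\hat p$ be the probability vector with $\hat p_i\propto w_i(\hat\mu)\tilde\sigma_i$. The forced rounds make every count diverge, so $\hat p\to p^f$ by the strong law.

Suppose arm $i$ is chosen in an unforced round after $t$ pulls. Comparing scores gives $\hat p_jN_i\le\hat p_i(N_j+1)$ for every $j$. Summing over $j$ gives $N_i\le\hat p_i(t+K)$. Apply this at the last unforced pull of $i$, and add the at most $\sqrt t$ forced pulls. This yields $\limsup N_i(t)/t\le p^f_i$. Since $N(t)/t$ and $p^f$ are both probability vectors, convergence follows.

Without forced rounds, $\hat\mu$ and $\tilde\sigma$ still converge, since each count either diverges or is eventually constant. Under the extra hypothesis on $f$, the vector $\hat p$ then has a positive limit. The same argument shows that $N(t)/t$ converges to this limit. So every count diverges, and the limit is $p^f$. ∎

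### B.2 Proof of Corollary 4.2 (Sample complexity)

Write $p=p^f$, and let sampling continue after stopping. For $\lambda\in\Theta$, let $\ell_t$ be the log-likelihood ratio of $\mu$ against $\lambda$ after $t$ pulls, with the variances held fixed. By Lemma 4.1 and the strong law, almost surely under $\mu$,
$$\frac{\ell_t}t\to I(\lambda):=\sum_i\frac{p_i(\mu_i-\lambda_i)^2}{2\sigma_i^2}. \tag{B.1}$$
Minimizing this quadratic shows that its infimum over $\lambda$ with a different best arm is $1/T(p)$.

Fix such a $\lambda$ and $\epsilon\in(0,1/2)$. Put $t=\lfloor(1-2\epsilon)\log(1/\delta)/I(\lambda)\rfloor$. An answer that is correct under $\mu$ is wrong under $\lambda$. Hence, as $\delta\to0$,
$$\Pr\nolimits_\mu(\tau_\delta\le t)\le\delta+\delta^{-(1-\epsilon)}\delta+\Pr\nolimits_\mu\big(\ell_t>(1-\epsilon)\log(1/\delta)\big)\to0.$$
Letting $\epsilon\to0$ and optimizing over $\lambda$ proves the lower bound.

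For the upper bound, stop and recommend the empirically best arm $i$ as soon as
$$\min_{j\ne i}\frac{(\hat\mu_i-\hat\mu_j)^2}{2(\sigma_i^2/N_i+\sigma_j^2/N_j)}\ge\log\frac{3Kt^4}\delta.$$
Apply a Gaussian tail bound to each wrong arm and each pair of counts $n,n'$ of that arm and the best arm. Since $t^4\ge n^2n'^2$, the error probability is at most $\frac\delta3\sum_{n,n'\ge1}(nn')^{-2}\le\delta$. The statistic divided by $t$ converges almost surely to $1/T(p)$, which gives the stated limit. ∎

### B.3 Proof of Corollary 4.3 (Error exponent)

Since $R<S_V(f)$, there are an instance $(\mu,\sigma)$ and a challenger $j$ with $p^f_j\le\sigma_j^2/(R\Delta_j^2H)$. As in Carpentier and Locatelli (2016), form $\lambda$ by raising $\mu_j$ to $\mu_*+\Delta_j$. No gap decreases, so $H(\lambda)\le H(\mu)$. Therefore
$$I(\lambda)=\frac{2p^f_j\Delta_j^2}{\sigma_j^2}\le\frac2{RH(\mu)}\le\frac8{R\,T^\star(\lambda,\sigma)}.$$

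Let $E_t$ be the event that $\hat i_t$ is the best arm of $\mu$ and that $\ell_t\le(I(\lambda)+\epsilon)t$. By Lemma 4.1 and (B.1), $\Pr_\mu(E_t)\to1$. Under $\lambda$, the event $E_t$ is an error, and
$$\Pr\nolimits_\lambda(E_t)\ge e^{-(I(\lambda)+\epsilon)t}\Pr\nolimits_\mu(E_t).$$
Letting $t\to\infty$ and then $\epsilon\to0$ proves the claim on the instance $(\lambda,\sigma)$. ∎
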